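\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Dir}{\mathcal D}
\newcommand{\Mc}{\mathcal M}

\title{\bfseries Dimension-Free Augmented Quantization:\\ How Many Scenarios Describe a Risk Event?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk analyst who runs a simulator with many uncertain inputs would like a short list of scenarios describing how a hazardous event occurs. Augmented Quantization builds one by approximating the conditional law of the inputs, mapped to $[0,1]$, with a mixture of $\ell$ product measures having Dirac or uniform marginals. We determine when $\ell$ can be chosen independently of the number $m$ of inputs. We assume only that the inputs are independent and continuous, and that the event has probability at least $\alpha=2^{-h}\le 1/2$. For the $p$-Wasserstein distance built on the $q$-norm, with $2<q<\infty$ and $p\le q$, the worst-case error over all events and all dimensions is
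\[
h^{1/q}\,\big[\log\big(2+h^{-1}\log \ell\big)\big]^{1/q-1},
\]
up to factors depending on $q$. In particular, polynomially many scenarios in $1/\alpha$, each fixing $O(h)$ inputs, reduce the worst-case error of a single scenario by any fixed factor. For $p,q\le2$, which includes the usual Euclidean distances, the worst-case error improves by at most a universal constant factor as long as $h+\log\ell\le cm$. Both lower bounds hold for mixtures of arbitrary product measures. For $p=1$, we also characterize the normalized sign-invariant norms for which a dimension-free number of scenarios exists.
\end{abstract}

\section{Introduction}

Simulators used in flood, pollution and safety studies may have thousands of uncertain inputs. Target sensitivity analysis asks which of them, and in which combinations, bring the output $\mathbf Y$ into a hazardous region $\mathcal C$ (Marrel and Chabridon, 2021). A convenient form for the answer is a list of scenarios, each of which constrains some inputs and leaves the others free (Bryant and Lempert, 2010).

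Sire et al.\ (2023) turn the search for scenarios into an approximation problem. For inputs $X_1,\dots,X_m$ with distribution functions $F_1,\dots,F_m$, they consider the law $\mu$ of
\begin{equation}\label{eq:cond}
\big(F_1(X_1),\dots,F_m(X_m)\big)\mid \mathbf Y\in\mathcal C .
\end{equation}
Their \emph{Augmented Quantization} (AQ) approximates $\mu$ in Wasserstein distance by a mixture of $\ell$ product measures. A Dirac marginal marks an input that matters in a scenario, and a wide uniform marginal marks one that does not. In their two main case studies, which have three and four inputs, they use three scenarios, and $\ell$ is selected empirically. The method rests on the expectation that a risk event has such a description. We ask whether this remains true when $m$ is large and nothing is known about the simulator.

To see what is at stake, consider a levee made of many sections. Each section has its own block of inputs, and its strength is the mean of the block. Three events behave quite differently.
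\begin{itemize}
\item \emph{Some section is very weak.} There is one natural scenario for each section. Each scenario involves few inputs, although no small set of inputs serves for all of them.
\item \emph{No section is weak.} The event forbids a large number of unlikely configurations, and a scenario has to exclude them one at a time.
\item \emph{The total strength is close to its nominal value.} No input matters individually, but tiny shifts of all the inputs add up to a visible effect.
\end{itemize}
We show that, for independent inputs, the last two examples are the worst possible. When displacements are measured in the $q$-norm with $q\le2$, the third one requires a number of scenarios exponential in $m$. When $2<q<\infty$, every event admits a number of scenarios that depends only on its probability and on the accuracy, and the second example determines the optimal rate.

Section~\ref{sec:aq} sets up the problem and states the three main theorems. Section~\ref{sec:steps} constructs the scenarios, and Section~\ref{sec:toy} presents the events behind the lower bounds. Section~\ref{sec:appli} gives consequences for screening and estimation, and Section~\ref{sec:summary} discusses limits and open questions. The proofs are in the appendices.

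\section{Augmented quantization in high dimension}\label{sec:aq}

\subsection{Challenges in dimension-free approximation}

Classical quantization of a density by $\ell$ Dirac measures has error of order $\ell^{-1/m}$ (Graf and Luschgy, 2000). Several existing theories avoid such a dependence on $m$, but they do not answer our question.

The closest is the junta theorem of Friedgut (1998), with its continuous versions by Austin (2016) and Bouyrie (2017). Austin shows that a function on $[0,1]^m$ which is Lipschitz for the maximum norm is close in $L^1$ to a function of boundedly many coordinates. These results select one set of coordinates for the whole space. For a rare event this is too expensive: Proposition~\ref{p:screen} shows that a common set may need more than $1/\alpha$ inputs, where our scenarios each need $O(\log(1/\alpha))$.

Keller and Lifshitz (2018) and Keevash and Long (2018) approximate small subsets of the discrete cube by unions of subcubes. They require a nearly minimal edge boundary, whereas we make no regularity assumption. Eldan (2018) and Austin (2020) decompose certain measures into mixtures of near-product measures. Their errors are averaged over the $m$ coordinates. On that scale, the law given an event of fixed probability is already close to the unconditional law when $m$ is large.

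\subsection{Problem formulation}

The inputs are assumed independent, with continuous distribution functions. Let $U$ be the uniform law on $[0,1]^m$. If $\Pb(\mathbf Y\in\mathcal C)\ge\alpha$, the law~\eqref{eq:cond} belongs to
\[
\Mc_m(\alpha):=\{\text{probability measures }\mu\text{ with }\mu\le U/\alpha\}.
\]
Throughout, $0<\alpha\le1/2$ and $h:=\log_2(1/\alpha)\ge1$. For a law $\nu$ with density $\rho$, let $H(\nu):=\int\rho\log\rho\,dU$, and set $H(\nu)=\infty$ if there is no density. Thus $H(\mu)\le h$ on $\Mc_m(\alpha)$. The letters $c,C$ denote positive universal constants, and $C_q$ a constant depending only on $q$. Their values may change from line to line.

Given a norm and $p\ge1$, the distance $\W_p(\nu,\nu')$ is the infimum of $(\E\|Z-Z'\|^p)^{1/p}$ over couplings of $Z\sim\nu$ and $Z'\sim\nu'$. We write $\W_{p,q}$ when the norm is $\|x\|_q=(\sum_i|x_i|^q)^{1/q}$. Norms are never divided by a power of $m$.

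\begin{definition}[Scenarios]
A \emph{scenario} is a product measure on $[0,1]^m$ in which each marginal is a Dirac measure or is uniform on $[0,1]$. Inputs with a Dirac marginal are \emph{pinned}. A family $\mathcal R$ of representatives is \emph{admissible} if, in every dimension, it consists of product probability measures on the cube and contains all scenarios.
\end{definition}

The Dirac and uniform family of Sire et al.\ (2023) is admissible. We fix any admissible family. None of the constants below depends on it.

\begin{definition}[Worst-case error]
With the infimum taken over weights $w_j\ge0$ of sum one and over $R_j\in\mathcal R$, set
\[
\mathcal E_m(\ell,\alpha):=\sup_{\mu\in\Mc_m(\alpha)}\ \inf\ \W_p\Big(\mu,\sum_{j=1}^{\ell}w_jR_j\Big),
\qquad
\mathcal E(\ell,\alpha):=\sup_{m\ge1}\mathcal E_m(\ell,\alpha).
\]
\end{definition}

This definition uses the global error of Sire et al.\ (2023). Their algorithm works with a cluster-by-cluster quantization error, which bounds the global error from above by their Proposition~1. For laws with a density, the two have the same infimum.

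\begin{proposition}[Global and quantization errors]\label{p:clusters}
Let $\mu$ have a density, let $R=\sum_{j\le\ell}w_jR_j$ have positive weights, and let $\delta>0$. There is a partition $C_1,\dots,C_\ell$ of the cube with $\mu(C_j)=w_j$ and
\[
\Big(\sum_jw_j\W_p\big(\mu(\cdot\mid C_j),R_j\big)^p\Big)^{1/p}\le\W_p(\mu,R)+\delta .
\]
\end{proposition}

\subsection{From Dirac mixtures to scenarios}

Two simple approximations serve as baselines: a mixture of Dirac measures, as in $k$-means, and the scenario $U$, which pins nothing.

\begin{proposition}[Baselines]\label{p:base}
\emph{(a)} If $\mu\in\Mc_m(\alpha)$ and $R$ is supported on at most $\alpha2^{m-1}$ points, then $\W_{1,q}(\mu,R)\ge m^{1/q}/32$ for every $q\ge1$.

\emph{(b)} For $2\le q<\infty$ and every law $\nu$ on the cube, $\W_{q,q}(\nu,U)^q\le H(\nu)$.
\end{proposition}

Part (b) is the classical transport inequality of Marton (1986) and Talagrand (1996). Propositions~\ref{p:clusters} and~\ref{p:base} are proved in Appendix~\ref{a:base}. For $q\ge2$, the scenario $U$ therefore has error at most $h^{1/q}$ in every dimension, but it says nothing about the event. The issue is whether further scenarios can do better.

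\subsection{Properties of the worst-case error}

\begin{theorem}[Sharp rates]\label{t:rate}
Let the norm be $\|\cdot\|_q$, and let $\ell\ge1$ and $0<\alpha\le1/2$.

\emph{(i)} If $2<q<\infty$ and $1\le p\le q$, then
\[
c\,\frac{h^{1/q}}{L^{1-1/q}}\ \le\ \mathcal E(\ell,\alpha)\ \le\ C_q\,\frac{h^{1/q}}{L^{1-1/q}},
\qquad L:=\log\Big(2+\frac{\log\ell}{h}\Big).
\]

\emph{(ii)} If $1\le p,q\le2$ and $m\ge C(h+\log\ell)$, then
\[
c\,m^{1/q-1/2}\sqrt h\ \le\ \mathcal E_m(\ell,\alpha)\ \le\ m^{1/q-1/2}\sqrt h ,
\]
and the single scenario $U$ satisfies the upper bound.

Both lower bounds are realized by uniform laws on convex polytopes.
\end{theorem}

In case (i), for small $\varepsilon$, the number of scenarios that is necessary and sufficient to guarantee the error $\varepsilon h^{1/q}$ is
\[
\ell=(1/\alpha)^{\exp\left(\Theta_q(\varepsilon^{-q/(q-1)})\right)} .
\]

The transition at $q=2$ is an instance of a general criterion. Consider a norm on finitely supported sequences, restricted to the first $m$ coordinates in dimension $m$. Call it \emph{sign-invariant} if it is unchanged when coordinates change sign, and \emph{normalized} if every coordinate vector has norm at most $1$. Its sensitivity to diffuse displacements is
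\[
\omega(\eta):=\sup\{\|v\|:\ \|v\|_2\le1,\ \|v\|_\infty\le\eta\}\in(0,\infty].
\]

\begin{theorem}[Dimension-free norms]\label{t:norms}
Let the norm be sign-invariant and normalized, let $p=1$, and fix $0<\alpha\le1/2$. Then $\mathcal E(\ell,\alpha)\to0$ as $\ell\to\infty$ if and only if $\omega(\eta)\to0$ as $\eta\to0$.
\end{theorem}

The dimension-free upper bounds come from one structural statement, which also holds for $q=2$. Every conditional law is a mixture of scenarios up to a small displacement $u$ and a diffuse displacement $v$.

\begin{theorem}[Structure of a risk event]\label{t:struct}
Let $2\le q<\infty$ and $t,\eta\in(0,1]$, and put $\Gamma=(e^{1/t}/\eta)^{C_q}$. There are integers $\ell\le\alpha^{-\Gamma}$, $D\le\Gamma h$ and $K\le\Gamma$, depending only on $q,\alpha,t,\eta$, with the following property. For every $m$ and every $\mu\in\Mc_m(\alpha)$, there are an equally weighted mixture $R$ of $\ell$ scenarios and a coupling of $Z\sim\mu$ and $Z'\sim R$ such that $Z-Z'=u+v$, where
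\[
(\E\|u\|_q^q)^{1/q}\le C_qh^{1/q}t^{1-1/q},\qquad
\E\|v\|_2^2\le 25h/t,\qquad \|v\|_\infty\le\eta\ \text{ a.s.}
\]
Each scenario pins at most $D$ inputs, at midpoints of the $K$ equal subintervals of $[0,1]$.
\end{theorem}

\section{Construction steps}\label{sec:steps}

We fix $2\le q<\infty$ and write $s=q/(q-1)$. The construction maintains a finite mixture. Each component pins some inputs and has an arbitrary law on the others, which we call its \emph{free part}. One round applies four steps to every free part.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{One round}\\[2pt]
\textit{Smooth}: move the law slightly, so that it has little Fisher information.\\
\textit{Split}: write it as a mixture of laws satisfying a log-Sobolev inequality.\\
\textit{Pin}: in each of these laws, condition on the influential inputs.\\
\textit{Flatten}: remove the small conditional biases of the other inputs.}}
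\end{center}

A round halves the mean entropy of the free parts, so these approach the uniform law geometrically. The following notation records the cost of the moves.

\begin{definition}[Link]
Two laws are \emph{$(a,b,\eta)$-linked} if they have a coupling with $Z-Z'=u+v$, where $\E\|u\|_q^q\le a^q$, $\E\|v\|_2^2\le b^2$ and $\|v\|_\infty\le\eta$ almost surely.
\end{definition}

Along a chain of links the triples add, by the gluing lemma and Minkowski's inequality. When linked pairs are mixed with common weights, $a^q$ and $b^2$ are averaged and the largest $\eta$ is kept.

\subsection{Smoothing by transport}

For a law $\pi$ on $\{0,1\}^n$, let $H(\pi)$ be its relative entropy with respect to the uniform law. Write $x^j$ for $x$ with bit $j$ flipped, and set
\begin{align*}
I_j(\pi)&:=1-\sum_x\sqrt{\pi(x)\pi(x^j)},\qquad I(\pi):=\sum_jI_j(\pi),\\
\Dir_\pi(g)&:=\frac12\sum_{j,x}\sqrt{\pi(x)\pi(x^j)}\,\big(g(x)-g(x^j)\big)^2 .
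\end{align*}
The quantity $I$ is a discrete Fisher information. In this notation, the logarithmic Sobolev inequality of Gross (1975) states that every $\pi$ satisfies
\begin{equation}\label{eq:gross}
H(\pi)\le I(\pi).
\end{equation}

As in Bourgain et al.\ (1992), we pass to the discrete cube through binary expansions. The \emph{digit law of depth $r$} of $\nu$ is the law of the first $r$ digits of all the coordinates. Conversely, a digit law $\pi$ defines a \emph{histogram} $\nu_\pi$, uniform within each dyadic cell, with $H(\nu_\pi)=H(\pi)$.

\begin{proposition}[Smooth]\label{p:smooth}
Let $0<H(\nu)<\infty$ and $t\in(0,1]$. There is a law $\tilde\nu$ with $\W_{q,q}(\nu,\tilde\nu)\le H(\nu)^{1/q}t^{1/s}$ whose digit laws, at every depth, satisfy $I(\pi)\le H(\nu)/t$.
\end{proposition}

The law $\tilde\nu$ is given by a variant of the minimization step of Jordan, Kinderlehrer and Otto (1998).

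\subsection{Splitting into well-connected laws}

Write $\Ent_\pi(f):=\E_\pi[f\log f]-\E_\pi f\,\log\E_\pi f$ for $f\ge0$.

\begin{proposition}[Split]\label{p:split}
Every law $\pi$ on $\{0,1\}^n$ is a finite mixture $\sum_zw_z\pi_z$ such that $\sum_zw_zI(\pi_z)\le2I(\pi)$ and, for every $z$ and every real function $g$,
\begin{equation}\label{eq:lsi}
\Ent_{\pi_z}(g^2)\le2\Dir_{\pi_z}(g).
\end{equation}
\end{proposition}

This step is in the spirit of expander decompositions (Kannan, Vempala and Vetta, 2004) and of the decomposition into concentrated measures of Austin (2018). It allows us to measure rarity inside a component rather than under $U$. This is why the number of pinned inputs is linear in $h$.

\subsection{Pinning the influential inputs}

For $Z\sim\nu$ of finite entropy, let $\kappa_i$ be the conditional law of $Z_i$ given $Z_{<i}=(Z_1,\dots,Z_{i-1})$. Put $H_i:=H(\kappa_i)$, a function of $Z_{<i}$. The chain rule gives $\sum_i\E H_i=H(\nu)$.

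\begin{proposition}[Pin]\label{p:pin}
Let $\pi$ be a digit law satisfying~\eqref{eq:lsi}, and let $\lambda,\eta>0$. There is a set $S$ of at most $e^\lambda\eta^{-2}I(\pi)$ inputs such that, when the inputs of $S$ are listed first, the histogram $\nu_\pi$ satisfies
\[
\sum_{i\notin S}\E\big[H_i\mathbf 1_{H_i>\eta^2}\big]\le\frac{5I(\pi)}{\lambda}.
\]
\end{proposition}

The proof adapts an idea of Rossignol (2006) and Falik and Samorodnitsky (2007), who apply a log-Sobolev inequality to each martingale increment of a function. We apply it to the conditional biases of the measure itself. Influence inequalities for functions under non-product log-Sobolev measures appear in Koehler et al.\ (2023).

\subsection{Flattening the remaining inputs}

Proposition~\ref{p:pin} controls only the large biases. The small ones may carry much entropy, and we remove them by a partial Rosenblatt (1952) transformation.

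\begin{proposition}[Flatten]\label{p:flat}
For every $\eta>0$, a law $\nu$ of finite entropy is $(0,\sqrt{H(\nu)},\eta)$-linked to a law $\nu'$ with $H(\nu')\le\sum_i\E[H_i\mathbf 1_{H_i>\eta^2}]$.
\end{proposition}

The four steps combine as follows.

\begin{proposition}[One round]\label{p:round}
Let $H=H(\nu)<\infty$ and $t,\eta\in(0,1]$. Then $\nu$ is
\[
\big(2H^{1/q}t^{1/s},\ \sqrt{2H/t},\ \eta\big)\text{-linked}
\]
to a finite mixture $\sum_zw_z\,\delta_{a_z}\otimes\nu_z$, where $a_z\in[0,1]^{S_z}$ and $\nu_z$ is a law on the inputs outside $S_z$, such that
\[
\sum_zw_zH(\nu_z)\le H/2,\qquad \sum_zw_z|S_z|\le e^{21/t}\eta^{-2}H .
\]
\end{proposition}

Propositions~\ref{p:smooth}--\ref{p:round} are proved in Appendix~\ref{a:steps}. Iteration gives a mixture of scenarios that pin few inputs on average. Their number is then reduced by Maurey's sampling argument (Pisier, 1981). Appendix~\ref{a:upper} carries this out and deduces the upper bounds.

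\section{Toy problems for the lower bounds}\label{sec:toy}

In this section, $R$ is any mixture of $\ell$ product measures on the cube, and $M:=\log(2\ell/\alpha)$. It is enough to examine one of its components.

\begin{proposition}[A heavy representative]\label{p:heavy}
Let $U(A)\ge\alpha$ and $\varepsilon=\W_1(U(\cdot\mid A),R)$, for any norm or seminorm. There is a pair $(Z,Z')$ such that $Z\in A$ almost surely, $Z$ has density at most $e^M$, the coordinates of $Z'\in[0,1]^m$ are independent, and $\E\|Z-Z'\|\le2\varepsilon$.
\end{proposition}

When $m$ is much larger than $M$, most marginals of $Z'$ must be nearly uniform. Independence then pushes $Z'$ out of $A$, provided that $A$ is well chosen. Our first choice is a continuous relative of the tribes example of Ben-Or and Linial (1989).

\begin{proposition}[No weak block]\label{p:tribes}
For every $\ell$ and $\alpha$, there are integers $N,d$ with the following property. Divide $m=Nd$ inputs into $N$ blocks of size $d$, and let $A$ be the event that every block has mean at least $1/4$. Then $U(A)\ge\alpha$ and, for every $R$ and $1\le q<\infty$,
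\[
\W_{1,q}(U(\cdot\mid A),R)\ge c\,h^{1/q}L^{1/q-1}.
\]
\end{proposition}

The second choice produces a diffuse displacement.

\begin{proposition}[Balanced blocks]\label{p:slab}
There is a universal $c_0>0$ with the following property. Let $B_1,\dots,B_N$ be disjoint blocks of inputs, with $1\le N\le h$. Let $a_i\in[0,\delta]$ satisfy $\sum_{i\in B_b}a_i^2=1$ for every $b$, where $\delta^2M\le c_0N$. Put
\[
A=\Big\{x:\ \Big|\sum_{i\in B_b}a_i\big(x_i-\tfrac12\big)\Big|\le\tfrac12\ \text{ for all }b\Big\}.
\]
Then $U(A)\ge\alpha$ and, for the seminorm $\sum_b\sum_{i\in B_b}a_i|x_i|$, every $R$ satisfies $\W_1(U(\cdot\mid A),R)\ge cN$.
\end{proposition}

Appendix~\ref{a:lower} proves these statements and completes the proofs of Theorems~\ref{t:rate} and~\ref{t:norms}.

\section{Application to sensitivity analysis}\label{sec:appli}

\subsection{Scenarios and screening}

Screening retains one set $T$ of inputs and treats the others as unaffected by the event. The resulting model is $R_T\otimes U_{T^c}$, where $R_T$ may be arbitrarily complicated.

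\begin{proposition}[Cost of a common set of inputs]\label{p:screen}
For $\alpha\le2^{-10}$, there are $m$ and $\mu\in\Mc_m(\alpha)$ such that $\W_{1,q}(\mu,R_T\otimes U_{T^c})\ge ch^{1/q}$ whenever $|T|\le1/\alpha$, for every law $R_T$ and every $1\le q<\infty$.
\end{proposition}

For $q>2$, retaining $1/\alpha$ inputs may thus improve on the scenario $U$ by no more than a universal factor. By Theorem~\ref{t:struct}, $O(\log(1/\alpha))$ inputs per scenario reach any fixed fraction of $h^{1/q}$. The gain comes from letting the relevant inputs change between scenarios.

\subsection{Estimation from conditional samples}

By Proposition~\ref{p:base}(a), the empirical measure is far from $\mu$ unless the sample size exceeds $\alpha2^{m-1}$. The scenarios can nevertheless be estimated, using the selection method of Yatracos (1985).

\begin{proposition}[Sample size]\label{p:learn}
Let $2<q<\infty$ and $t\in(0,1]$, and put $\ell_*=\alpha^{-\exp(C_q/t)}$. There is an estimator, depending on $q,\alpha,t$, which takes $n\ge\ell_*\log(2m)$ independent observations from any $\mu\in\Mc_m(\alpha)$ and returns a mixture $\hat R$ of at most $\ell_*$ scenarios with
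\[
\E\,\W_{1,q}(\mu,\hat R)\le C_qh^{1/q}t^{1-1/q}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{a:appli}.

\section{Summary and perspectives}\label{sec:summary}

For independent inputs, the existence of a dimension-free list of scenarios for every risk event is decided by the norm. It exists for the $q$-norm when $q>2$, and it fails for the Euclidean norm. Theorem~\ref{t:struct} locates the failure in displacements that are tiny in every coordinate. This supports taking $q>2$ in studies with many inputs, when such collective shifts are not of interest. The optimal rate is already reached with Dirac and fully uniform marginals, so richer marginals improve the worst case only by a constant factor.

These are worst-case results, and the constants are large. The doubly exponential dependence on the accuracy is unavoidable, even for convex events. A high-accuracy description by a handful of scenarios therefore reflects a special property of the simulator.

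The construction is an existence proof, and the estimator uses an exhaustive search. We prove no guarantee for the AQ algorithm of Sire et al.\ (2023). An efficient version of the four steps remains to be found, as does the rate for $q>2$ when $\log\ell$ is comparable to $m$. Finally, the upper bounds apply to dependent inputs whose copula density is at most $b$, on replacing $\alpha$ by $\alpha/b$. Stronger forms of dependence are left open.

\appendix

\section{Proofs of Propositions~\ref{p:clusters} and~\ref{p:base}}\label{a:base}

Whenever $Z'$ has law $\sum_jw_jR_j$, we may enlarge the probability space with a \emph{label} $J$ such that $\Pb(J=j)=w_j$ and $Z'$ has law $R_j$ given $J=j$.

\begin{proof}[Proof of Proposition~\ref{p:clusters}]
Take an optimal coupling of $\mu$ and $R$, and let $\mu_j$ be the law of $Z$ given $J=j$. Then $\mu=\sum_jw_j\mu_j$ and $\sum_jw_j\W_p(\mu_j,R_j)^p\le\W_p(\mu,R)^p$. Cut the cube into cells of diameter at most $\delta$. Since $\mu$ has no atoms, each cell $Q$ can be divided into pieces of $\mu$-masses $w_j\mu_j(Q)$. Let $C_j$ be the union of the $j$th pieces. The laws $\mu(\cdot\mid C_j)$ and $\mu_j$ give the same mass to each cell, so their distance is at most $\delta$. Minkowski's inequality gives the result.
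\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:base}]
(a) A ball of radius $m/16$ for $\|\cdot\|_1$ has volume $(m/8)^m/m!\le2^{-m}$. The balls around the support of $R$ therefore have total $\mu$-mass at most $1/2$. Now use $\|x\|_q\ge m^{1/q-1}\|x\|_1$.

(b) Assume $H(\nu)<\infty$, let $Z\sim\nu$, and use the notation $\kappa_i,H_i$ of Section~\ref{sec:steps}. The variable $V_i:=\kappa_i([0,Z_i])$ is uniform given $Z_{<i}$. As $V_{<i}$ is a function of $Z_{<i}$, we have $V\sim U$. Pinsker's inequality gives
\begin{equation}\label{eq:ros}
|V_i-Z_i|\le\min\big(1,\sqrt{H_i}\big).
\end{equation}
Hence $\E\|V-Z\|_q^q\le\sum_i\E H_i=H(\nu)$.
\end{proof}

\section{Details on the construction steps}\label{a:steps}

\subsection{Proof of Proposition~\ref{p:smooth}}

Put $H=H(\nu)$ and $\Lambda=(H/t)^{1/s}$. The functional $H(\cdot)+\Lambda\W_{q,q}(\nu,\cdot)$ is lower semicontinuous on the weakly compact set of laws on the cube. Let $\tilde\nu$ be a minimizer. Comparison with $\nu$ shows that $\tilde\nu$ has finite entropy, hence a density $\rho$, and that $\W_{q,q}(\nu,\tilde\nu)\le H/\Lambda=H^{1/q}t^{1/s}$.

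Let $\phi$ be a smooth vector field with compact support in the open cube. For small $|\theta|$, the map $\mathrm{id}+\theta\phi$ is a diffeomorphism of the cube. Pushing $\tilde\nu$ forward by it changes the entropy by
\[
-\int\log\det(\mathrm{Id}+\theta\nabla\phi)\,d\tilde\nu=-\theta\int\operatorname{div}\phi\,d\tilde\nu+O(\theta^2).
\]
It increases the distance to $\nu$ by at most $|\theta|(\int\|\phi\|_q^q\,d\tilde\nu)^{1/q}$. Minimality, used with both signs of $\theta$, gives
\[
\Big|\int\operatorname{div}\phi\,d\tilde\nu\Big|\le\Lambda\Big(\int\|\phi\|_q^q\,d\tilde\nu\Big)^{1/q}.
\]
By the Hahn--Banach theorem and the duality of $L^q$ and $L^s$, there is a vector field $\xi$ with $\sum_i\int|\xi_i|^s\rho\le\Lambda^s=H/t$ such that $\partial_i\rho=\xi_i\rho$ in the sense of distributions. In particular, $\rho\in W^{1,1}((0,1)^m)$. For $\delta>0$, the chain rule shows that $g=(\rho+\delta)^{1/s}$ belongs to $W^{1,1}$ and satisfies $|\partial_ig|^s\le|\xi_i|^s\rho$.

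Let $\sigma_{ik}$ be the measure-preserving map that flips digit $k$ of coordinate $i$. It moves this coordinate within a dyadic interval $Q$ of length $2^{1-k}$. On almost every line in direction $i$, the function $g$ is absolutely continuous, and H\"older's inequality gives $|g-g\circ\sigma_{ik}|^s\le|Q|^{s-1}\int_Q|\partial_ig|^s$ on $Q$. Integrating,
\[
\int|g-g\circ\sigma_{ik}|^s\le2^{(1-k)s}\int|\xi_i|^s\rho .
\]
Since $s\le2$, we have $(\sqrt a-\sqrt b)^2\le|a^{1/s}-b^{1/s}|^s$ for $a,b\ge0$. Apply this to the values of $\rho+\delta$, and let $\delta\to0$ using Fatou's lemma. Together with the Cauchy--Schwarz inequality on each dyadic cell, this gives
\[
I_{(i,k)}(\pi)\le1-\int\sqrt{\rho\cdot(\rho\circ\sigma_{ik})}
=\frac12\int\big(\sqrt\rho-\sqrt{\rho\circ\sigma_{ik}}\big)^2\le2^{-k}\int|\xi_i|^s\rho .
\]
Summing over $i$ and $k$ yields $I(\pi)\le H/t$. \qed

\subsection{Proof of Proposition~\ref{p:split}}

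The function $\Phi=2I-H$ is continuous on the simplex of laws on $\{0,1\}^n$, so the convex hull of its graph is compact. Hence some finite decomposition $\pi=\sum_zw_z\pi_z$ with positive weights minimizes $\sum_zw_z\Phi(\pi_z)$. By~\eqref{eq:gross},
\[
\sum_zw_zI(\pi_z)\le\sum_zw_z\Phi(\pi_z)\le\Phi(\pi)\le2I(\pi).
\]

Extend $I$, $H$ and $\Phi$ to nonnegative measures by homogeneity of degree one. Fix a component $\zeta=\pi_z$ and a function $0\le f\le1$. By minimality, $\Phi(\zeta)\le\Phi(f\zeta)+\Phi((1-f)\zeta)$. Expanding the definitions gives
\begin{align*}
I(f\zeta)+I((1-f)\zeta)-I(\zeta)&=\Dir_\zeta(\sqrt f)+\Dir_\zeta(\sqrt{1-f}),\\
H(f\zeta)+H((1-f)\zeta)-H(\zeta)&=\Ent_\zeta(f)+\Ent_\zeta(1-f).
\end{align*}
Since $\Ent_\zeta(1-f)\ge0$, it follows that $\Ent_\zeta(f)\le2\Dir_\zeta(\sqrt f)+2\Dir_\zeta(\sqrt{1-f})$. Take $f=\theta g^2$ with small $\theta>0$. The last term is then $O(\theta^2)$. Dividing by $\theta$ and letting $\theta\to0$ gives $\Ent_\zeta(g^2)\le2\Dir_\zeta(|g|)\le2\Dir_\zeta(g)$. \qed

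\subsection{Proof of Proposition~\ref{p:pin}}

Let $\Delta_i$ be the set of digits of input $i$, and define
\[
S=\Big\{i:\ \sum_{k\in\Delta_i}I_k(\pi)>\eta^2e^{-\lambda}\Big\}.
\]
This set has the stated size. List the inputs with $S$ first, and number the digits $1,\dots,n$ input by input. For a prefix $y\in\{0,1\}^{k-1}$, let $\pi(y)$ be its probability and let $p_0(y),p_1(y)$ be the conditional probabilities of the next digit. Set both to $1/2$ if $\pi(y)=0$. Define
\[
b_k(x)=\sqrt{p_1(x_{<k})}-\sqrt{p_0(x_{<k})},\qquad
A_{j,k}=\sum_{y\in\{0,1\}^k}\sqrt{\pi(y)\pi(y^j)}\quad(j\le k).
\]
By Cauchy--Schwarz, $A_{j,k}\le1$ and $A_{j,k}$ is nonincreasing in $k$. Moreover $A_{j,n}=1-I_j(\pi)$. Thus
\begin{equation}\label{eq:bk}
\E_\pi b_k^2=1-A_{k,k}\le I_k(\pi).
\end{equation}

We next bound the total energy of the functions $b_k$. Flipping a digit $j\ge k$ does not change $b_k$. For $j<k$ and $y\in\{0,1\}^{k-1}$,
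\[
\big(b_k(y)-b_k(y^j)\big)^2\le2\sum_{a=0}^1\Big(\sqrt{p_a(y)}-\sqrt{p_a(y^j)}\Big)^2
=4\Big(1-\sum_{a=0}^1\sqrt{p_a(y)p_a(y^j)}\Big).
\]
The sum of $\sqrt{\pi(x)\pi(x^j)}$ over the extensions $x$ of $y$ is at most $\sqrt{\pi(y)\pi(y^j)}$. The contribution of digit $j$ to $\Dir_\pi(b_k)$ is therefore at most $2(A_{j,k-1}-A_{j,k})$. These bounds telescope in $k$ to at most $2I_j(\pi)$. With~\eqref{eq:lsi}, we obtain
\begin{equation}\label{eq:ent}
\sum_k\Ent_\pi(b_k^2)\le2\sum_k\Dir_\pi(b_k)\le4I(\pi).
\end{equation}

Under the histogram, $H_i$ depends only on the digits of the earlier inputs. By~\eqref{eq:gross} for one bit, the conditional law of digit $k$ has relative entropy at most $b_k^2$. The chain rule then gives
\[
H_i\le\sum_{k\in\Delta_i}\E[b_k^2\mid Z_{<i}].
\]
Let $i\notin S$ and $B_i=\{H_i>\eta^2\}$. By~\eqref{eq:bk} and Markov's inequality, $\Pb(B_i)\le e^{-\lambda}$. Apply the entropy inequality $\E[fG]\le\Ent(f)+\E f\,\log\E e^G$ with $f=b_k^2$ and $G=\lambda\mathbf 1_{B_i}$, for which $\E e^G\le2$. Since $B_i$ depends only on $Z_{<i}$,
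\[
\lambda\E[H_i\mathbf 1_{B_i}]\le\lambda\sum_{k\in\Delta_i}\E[b_k^2\mathbf 1_{B_i}]
\le\sum_{k\in\Delta_i}\big(\Ent_\pi(b_k^2)+\E_\pi b_k^2\big).
\]
Sum over $i\notin S$, and use~\eqref{eq:bk} and~\eqref{eq:ent}. \qed

\subsection{Proof of Proposition~\ref{p:flat}}

With $V_i$ as in Appendix~\ref{a:base}, set $Z_i'=V_i$ if $H_i\le\eta^2$, and $Z_i'=Z_i$ otherwise. Let $\nu'$ be the law of $Z'$. The link follows from~\eqref{eq:ros}. Given $Z_{<i}$, the law of $Z_i'$ has entropy $H_i\mathbf 1_{H_i>\eta^2}$. Since $Z'_{<i}$ is a function of $Z_{<i}$, the law of $Z_i'$ given $Z'_{<i}$ is an average of these laws. The convexity of $H$ and the chain rule give the bound on $H(\nu')$. \qed

\subsection{Proof of Proposition~\ref{p:round}}

If $H=0$, leave $\nu$ unchanged. This includes the case where no input is left. Otherwise put $a=H^{1/q}t^{1/s}$, and choose a depth $r$ with $m^{1/q}2^{-r}\le a/2$.

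Apply Proposition~\ref{p:smooth}, and replace $\tilde\nu$ by the histogram of its digit law $\pi$. These two moves form a $(3a/2,0,0)$-link. Proposition~\ref{p:split} decomposes $\pi$ into laws whose mean Fisher information is at most $2H/t$.

Apply Proposition~\ref{p:pin} to each of them with $\lambda=20/t$. The mean size of the resulting set $S$ is at most $e^{20/t}\eta^{-2}\cdot2H/t\le e^{21/t}\eta^{-2}H$. Condition on the digits of $S$, and move those coordinates to the midpoints of their dyadic intervals. This is an $(a/2,0,0)$-link to a finite mixture.

The conditional entropies of the free parts are the variables $H_i$, $i\notin S$, of Proposition~\ref{p:pin}. By the chain rule and~\eqref{eq:gross}, the free parts have mean entropy at most $2H/t$. Applying Proposition~\ref{p:flat} to each of them gives a $(0,\sqrt{2H/t},\eta)$-link. The mean entropy that remains is at most $(5/\lambda)(2H/t)=H/2$. \qed

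\section{Proofs of Theorem~\ref{t:struct} and of the upper bounds}\label{a:upper}

\subsection{Proof of Theorem~\ref{t:struct}}

\emph{Iteration.} Start from $\mu$. In round $n=0,1,\dots$, apply Proposition~\ref{p:round} to every free part, with parameters $t$ and $\eta_n=2^{-n/4}\eta/8$. Before round $n$, the mean entropy is at most $2^{-n}h$. The quantities $a^q$ and $b^2$ of the link, and the bound on the pinned inputs, are all linear in the entropy. Round $n$ is therefore a link with parameters
\[
\Big(2(2^{-n}h)^{1/q}t^{1/s},\ \sqrt{2^{1-n}h/t},\ \eta_n\Big),
\]
and it pins on average at most $64e^{21/t}\eta^{-2}2^{-n/2}h$ further inputs. Stop when $2^{-n}\le t^{q-1}$, and replace every free part by the uniform law. By Proposition~\ref{p:base}(b), this last move is an $(h^{1/q}t^{1/s},0,0)$-link. Summing the geometric series, we find that $\mu$ is
\[
\big(C_qh^{1/q}t^{1/s},\ 5\sqrt{h/t},\ \eta\big)\text{-linked}
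\]
to a finite mixture of scenarios pinning on average at most $D_0:=256e^{21/t}\eta^{-2}h$ inputs. The remaining moves affect only the first parameter.

\emph{Truncation.} Let $D=\lceil t^{-2q}D_0\rceil$. In the coupling just obtained, let $B$ be the event that the scenario with label $J$ pins more than $D$ inputs. Its probability $\beta$ is at most $t^{2q}$. If $\beta>0$, the law of $Z$ given $B$ has density at most $1/(\alpha\beta)$. On $B$, couple this law to $U$ by Proposition~\ref{p:base}(b) instead, and take $v=0$. This adds at most
\[
\beta\big(h+\log(1/\beta)\big)\le2h\sqrt\beta\le2ht^q
\]
to $\E\|u\|_q^q$. Every scenario now pins at most $D$ inputs.

\emph{Thickening.} Let $K=\lceil D/(ht)\rceil$. Replace each Dirac marginal by the uniform law on one of the $K$ equal subintervals that contains its atom. Since $D\ge h$, points move by at most $D^{1/q}/K\le h^{1/q}t$ in the $q$-norm. Each component, and hence the mixture, now has density at most $G:=K^D$. Let $\rho$ be the density of the mixture.

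\emph{Sampling.} Draw $\ell=\lceil G^3t^{-4q}\rceil$ components independently according to their weights, and let $\hat\rho$ be the average of their densities. Then $\E\int(\rho-\hat\rho)^2\le G/\ell$. For some outcome,
\[
\delta:=\int(\rho-\hat\rho)_+\le\sqrt{G/\ell}\le t^{2q}/G .
\]
Leave the common mass $\min(\rho,\hat\rho)$ in place. If $\delta>0$, the two normalized remainders have density at most $G/\delta$. Each is within $(\log(G/\delta))^{1/q}$ of $U$, by Proposition~\ref{p:base}(b). Therefore
\[
\W_{q,q}(\rho U,\hat\rho U)^q\le2^q\delta\log(G/\delta)\le2^q\sqrt{G\delta}\le(2t)^q .
\]

Finally, collapse each subinterval to its midpoint, at a further cost of at most $h^{1/q}t$. Since $h\ge1$ and $t\le t^{1/s}$, all the added costs are absorbed in $C_qh^{1/q}t^{1/s}$. Moreover $\log\ell\le3D\log K+4q\log(1/t)+1$, so $D/h$, $K$ and $(\log_2\ell)/h$ are at most $(e^{1/t}/\eta)^{C_q}$. \qed

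\subsection{Upper bounds in Theorems~\ref{t:rate} and~\ref{t:norms}}

Let $q>2$, and apply Theorem~\ref{t:struct} with $\eta=t^{q/(q-2)}$. Then $\E\|v\|_q^q\le25\eta^{q-2}h/t=25ht^{q-1}$. For some $\gamma_q\ge1$ depending only on $q$, we get
\begin{equation}\label{eq:upper}
\W_{q,q}(\mu,R)\le C_qh^{1/q}t^{1-1/q},\qquad \Gamma\le e^{\gamma_q/t}.
\end{equation}
Now let $\ell$ be given. If $L\ge2\gamma_q$, take $t=2\gamma_q/L$. Then $\Gamma\le e^{L/2}\le e^L-2=(\log\ell)/h$, so $R$ has at most $\ell$ components. If $L<2\gamma_q$, use $U$ and Proposition~\ref{p:base}(b). As $\W_{p,q}\le\W_{q,q}$ for $p\le q$, this proves the upper bound in Theorem~\ref{t:rate}(i). The upper bound in (ii) follows from Proposition~\ref{p:base}(b) with exponent $2$ and from $\|x\|_q\le m^{1/q-1/2}\|x\|_2$.

For Theorem~\ref{t:norms}, suppose that $\omega(\eta)\to0$. Choose $\eta_0\le1$ with $\omega(\eta_0)<\infty$. By homogeneity, $\|u\|\le\eta_0^{-1}\omega(\eta_0)\|u\|_2$ for all $u$, and $\|v\|\le\omega(\eta)(1+\|v\|_2)$ whenever $\|v\|_\infty\le\eta$. Theorem~\ref{t:struct} with $q=2$ gives
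\[
\limsup_{\ell\to\infty}\mathcal E(\ell,\alpha)\le C\eta_0^{-1}\omega(\eta_0)\sqrt{ht}+\omega(\eta)\big(1+5\sqrt{h/t}\big).
\]
Let $\eta\to0$, and then $t\to0$. \qed

\section{Proofs of the lower bounds}\label{a:lower}

\subsection{Proof of Proposition~\ref{p:heavy}}

Take an optimal coupling with its label $J$. The labels of weight at least $1/(2\ell)$ have total weight at least $1/2$. One of them satisfies $\E[\|Z-Z'\|\mid J=j]\le2\varepsilon$. Conditioning on it multiplies the density of $Z$ by at most $2\ell$, and gives $Z'$ the product law $R_j$. \qed

\subsection{Proof of Proposition~\ref{p:tribes}}

Let $d=\lceil C_1L\rceil$, where $C_1$ is a large universal constant. Let $f$ be the probability that $d$ independent uniform variables have mean less than $1/4$. By symmetry and Hoeffding's inequality, $0<f\le\min(1/2,e^{-d/8})$. Take $N=\lfloor h/(2f)\rfloor$. Then
\[
U(A)=(1-f)^N\ge4^{-Nf}\ge\alpha,\qquad Nf\ge h/4,\qquad N\ge he^{d/8}/4 .
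\]
Put $\theta=1/(32d)$, and take $\varepsilon,Z,Z'$ from Proposition~\ref{p:heavy}. We may assume $\varepsilon\le\theta(dh)^{1/q}/4$, since otherwise the claim holds. By Markov's inequality, with probability at least $1/2$, at most $dh$ coordinates of $Z$ and $Z'$ differ by more than $\theta$.

\emph{Marginals of $Z'$.} Fix $a\in\{\theta,2\theta,\dots,1\}$, and let $T=\{i:\Pb(Z_i'\le a+\theta)<a-\theta\}$. Hoeffding's inequality, applied under $U$ and to $Z'$, shows that each of the inequalities
\[
\#\{i\in T:Z_i\le a\}\ge(a-\theta/3)|T|,\qquad
\#\{i\in T:Z_i'\le a+\theta\}\le(a-2\theta/3)|T|
\]
fails with probability at most $\exp(M-2\theta^2|T|/9)$. If $|T|>9M/\theta^2$, this is less than $e^{-M}\le1/4$. Both inequalities then hold at some outcome where at most $dh$ coordinates differ by more than $\theta$, and so $\theta|T|/3\le dh$. In all cases,
\[
|T|\le9M/\theta^2+3dh/\theta\le Cd^2he^L,
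\]
because $M\le2h+\log\ell=he^L$.

There are $32d$ values of $a$, so at most $Cd^3he^L$ inputs belong to one of the sets $T$. As $L\ge\log2$, this number is at most $N/2$ when $C_1$ is large enough. At least $N/2$ blocks therefore contain none of these inputs. In such a block, rounding to the grid gives $\Pb(Z_i'\le y)\ge y-3\theta$ for every $y\in[0,1]$. Thus $Z_i'$ is stochastically smaller than a uniform variable plus $3\theta$.

\emph{Weak blocks of $Z'$.} By independence, the mean of $Z'$ on such a block is at most $1/4-\theta$ with probability at least
\[
\operatorname{vol}\Big\{x\in[0,1]^d:\ \tfrac1d\textstyle\sum_ix_i<\tfrac14-4\theta\Big\}\ge(1-16\theta)^df\ge f/2 .
\]
The first inequality comes from scaling the set that defines $f$ by $1-16\theta$. Let $Y$ count the blocks on which $Z'$ has mean at most $1/4-\theta$. It is a sum of independent indicators, with $\E Y\ge Nf/4\ge h/16\ge1/16$. The Paley--Zygmund inequality gives
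\[
\Pb(Y\ge h/32)\ge\frac14\,\frac{\E Y}{1+\E Y}\ge\frac1{68}.
\]
Since $Z\in A$, each block counted by $Y$ contributes at least $d\theta^q$ to $\|Z-Z'\|_q^q$. Hence $2\varepsilon\ge\theta(dh/32)^{1/q}/68$, which is the claim. \qed

\subsection{Proof of Proposition~\ref{p:slab}}

Chebyshev's inequality gives $U(A)\ge(2/3)^N\ge\alpha$. Take $\varepsilon,Z,Z'$ from Proposition~\ref{p:heavy}. We may assume $\varepsilon\le N/128$. Let $\nu_i$ be the law of $Z_i$. By superadditivity of relative entropy with respect to a product measure, $\sum_iH(\nu_i)\le M$.

A uniform variable is at mean distance at least $1/4$ from any constant. By Proposition~\ref{p:base}(b), the standard deviation $\sigma_i$ of $Z_i'$ therefore satisfies
\[
\sigma_i\ge\E|Z_i'-\E Z_i'|\ge\tfrac14-\sqrt{H(\nu_i)}-\E|Z_i-Z_i'| .
\]
By independence and Minkowski's inequality, the standard deviation of $\Sigma_b:=\sum_{i\in B_b}a_i(Z_i'-\frac12)$ is at least
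\[
\frac14-\delta\Big(\sum_{i\in B_b}H(\nu_i)\Big)^{1/2}-\sum_{i\in B_b}a_i\E|Z_i-Z_i'| .
\]
The first sum exceeds $4M/N$ for at most $N/4$ blocks, and the second exceeds $1/16$ for at most $N/4$ blocks. For at least $N/2$ blocks, the standard deviation is thus at least $1/4-2\sqrt{c_0}-1/16\ge1/8$, provided that $c_0$ is small.

Let $\gamma>0$ be the probability that a standard Gaussian variable exceeds $8$ in absolute value. A Gaussian variable with any mean, and standard deviation at least $1/8$, leaves $[-1,1]$ with probability at least $\gamma$. The centered summands of $\Sigma_b$ are independent and bounded by $\delta$. For the blocks above, the Berry--Esseen theorem gives $\Pb(|\Sigma_b|>1)\ge\gamma-C\delta$. Since $M\ge N\log2$, we have $\delta^2\le2c_0$, so this probability is at least $\gamma/2$ for small $c_0$.

When $|\Sigma_b|>1$, the block contributes at least $1/2$ to the seminorm of $Z-Z'$, because $Z\in A$. Hence $2\varepsilon\ge N\gamma/8$. \qed

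\subsection{Lower bounds in Theorems~\ref{t:rate} and~\ref{t:norms}}

As $\W_p\ge\W_1$, Proposition~\ref{p:tribes} gives the lower bound in Theorem~\ref{t:rate}(i). For (ii), take $N=\lfloor h\rfloor$ blocks of size $d=\lfloor m/N\rfloor$, with $a_i=\delta=d^{-1/2}$. Then $Nd\ge m/2$, so $\delta^2M\le c_0N$ when $m\ge C(h+\log\ell)$. The $q$-norm is at least $m^{1/q-1}\sqrt d$ times the seminorm of Proposition~\ref{p:slab}. The error is therefore at least
\[
cm^{1/q-1}N\sqrt d\ge\tfrac c2\,m^{1/q-1/2}\sqrt h .
\]

For Theorem~\ref{t:norms}, suppose that $\omega(\eta)$ does not tend to zero. As $\omega$ is nondecreasing, there is $\beta>0$ with $\omega(\eta)>2\beta$ for all $\eta>0$. Fix $\ell$, and put $\delta=\sqrt{c_0/M}$ and $\eta=\beta\delta^2$. Choose $m$ and $v\in\mathbb R^m$ with $\|v\|_2\le1$, $\|v\|_\infty\le\eta$ and $\|v\|>2\beta$. By duality and sign-invariance, there are $g_i\ge0$ such that
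\[
\sum_ig_i|v_i|>2\beta,\qquad \sum_ig_i|x_i|\le\|x\|\quad\text{for all }x\in\mathbb R^m .
\]
Normalization gives $g_i\le1$. Let $g_i'=\min(g_i,\beta\delta)$. If $\|g'\|_2<\beta$, then fewer than $\delta^{-2}$ of the $g_i$ exceed $\beta\delta$, and
\[
\sum_ig_i|v_i|\le\|g'\|_2+\eta\delta^{-2}<2\beta,
\]
a contradiction. Thus $a=g'/\|g'\|_2$ satisfies $a_i\le\delta$ and $\|x\|\ge\beta\sum_ia_i|x_i|$. Proposition~\ref{p:slab} with $N=1$ gives $\mathcal E(\ell,\alpha)\ge c\beta$ for every $\ell$. \qed

\section{Proofs of Propositions~\ref{p:screen} and~\ref{p:learn}}\label{a:appli}

\begin{proof}[Proof of Proposition~\ref{p:screen}]
Let $a=2^{-16}$ and $d=\lfloor h/4\rfloor\ge h/8$, so that $a^d\le\alpha^2$. Take $N=\lceil2\alpha a^{-d}\rceil\ge2/\alpha$ blocks of $d$ inputs. Then $2\alpha\le Na^d\le3\alpha$. Let $A$ be the event that some block lies in $[0,a]^d$. We have $U(A)\ge1-e^{-2\alpha}\ge\alpha$, and we take $\mu=U(\cdot\mid A)$.

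At least half of the blocks are disjoint from $T$. By symmetry, one of these lies in $[0,a]^d$ with $\mu$-probability at least $1/2$. Under $R_T\otimes U_{T^c}$, the probability that one of these blocks has mean at most $2a$ is at most
\[
N\frac{(2ad)^d}{d!}\le3\alpha(2e)^{h/4}\le\frac14,
\]
since $h\ge10$. In any coupling, with probability at least $1/4$, the two means of some block therefore differ by at least $a$. The distance is at least $ad^{1/q}/4\ge ch^{1/q}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:learn}]
Take the integers $\ell,D,K$ of Theorem~\ref{t:struct} with $\eta=t^{q/(q-2)}$. Let $\mathcal F$ be the finite set of all mixtures of the form described there, so that $|\mathcal F|\le(mK+1)^{D\ell}$.

Two members $R,R'$ of $\mathcal F$ pin at most $2D\ell$ inputs altogether. Under both laws, the other inputs are uniform and independent of these. By Kantorovich duality, some $1$-Lipschitz function $f_{R,R'}$ of the pinned inputs satisfies $\int f_{R,R'}\,d(R-R')=\W_{1,q}(R,R')$. Its oscillation is at most $\sqrt{2D\ell}$. Define
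\[
d_{\mathcal F}(\nu,\nu')=\max_{R,R'\in\mathcal F}\Big|\int f_{R,R'}\,d(\nu-\nu')\Big| .
\]
This pseudometric is at most $\W_{1,q}$, with equality on $\mathcal F$.

Let $\mu_n$ be the empirical measure, and let $\hat R$ minimize $d_{\mathcal F}(\cdot,\mu_n)$ over $\mathcal F$. For the mixture $R$ of~\eqref{eq:upper},
\[
\W_{1,q}(\mu,\hat R)\le\W_{1,q}(\mu,R)+2d_{\mathcal F}(R,\mu_n)\le3\W_{1,q}(\mu,R)+2d_{\mathcal F}(\mu,\mu_n).
\]
Hoeffding's maximal inequality gives $\E\,d_{\mathcal F}(\mu,\mu_n)\le\sqrt{D\ell\log(2|\mathcal F|^2)/n}$. By the bounds on $\ell$, $D$ and $K$, this is at most $t$ for $n\ge\ell_*\log(2m)$, and $\ell\le\ell_*$, once the constant in $\ell_*$ is large enough. Since $t\le h^{1/q}t^{1-1/q}$, the result follows.
\end{proof}

\end{document}
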